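# Quadrature-based polynomial optimization by a sign test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of a theorem of Martinez, Piazzon, Sommariva and Vianello. On a compact set with nonempty interior, carrying a finite measure of full support, the minimum of a polynomial $f$ at the nodes of a positive quadrature formula (with nodes in the set and exactness degree $2d+\deg f$) does not exceed Lasserre's measure-based bound of order $d$, and both converge to the global minimum. Convergence follows from the sign of one explicit integral, without moment theory, semidefinite duality or approximation theorems.

**2020 AMS subject classification:** 65D32, 90C23, 90C26.

**Keywords:** polynomial optimization, measure-based upper bounds, positive quadrature, power method.

## 1 Introduction

In [9], Lasserre introduced a hierarchy of upper bounds for the minimum of a polynomial, obtained by averaging it against sum-of-squares densities. Martinez, Piazzon, Sommariva and Vianello [12, Theorem 2] showed that sampling at the nodes of a positive quadrature formula of matching degree does at least as well.

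We keep the setting of [12]. Throughout, $K\subset\mathbb{R}^n$ is a compact set with nonempty interior, $\mu$ is a finite Borel measure with support $K$, and $\mathbb{P}_d^n$ is the space of real $n$-variate polynomials of total degree at most $d$. We fix a polynomial $f$ of degree $d_0$, with minimum $f_{min}$ on $K$. Given a $\mu$-orthonormal basis $\{p_j\}$ of $\mathbb{P}_d^n$, Lasserre's bound and its error are

$$f_d^{sos}=\lambda_{min}(A_f)\,,\qquad A_f=\Big(\int_K f\,p_h\,p_j\,d\mu\Big)_{h,j}\,,\qquad E_d=f_d^{sos}-f_{min}\,. \tag{1}$$

The theorem of [12] makes two assertions: the minimum at the nodes lies between $f_{min}$ and $f_d^{sos}$, and it converges to $f_{min}$. For the first, [12] gives a proof by matrix factorization and a shorter one, due to a referee, by quadrature of an optimal density; cf. [12, Remark 2] and the survey [11, §1.7].

For the second assertion, both proofs import Lasserre's theorem that $E_d\to0$, and this is where the work lies. Its proof in [9, Theorems 3.2 and 4.1] uses a solvability criterion for the multivariate moment problem on a cube, the decomposition of a signed measure, and the determinacy of compactly supported measures. An informal alternative through the Stone–Weierstrass theorem is sketched in [9, Remark 3.3]. The quantitative proofs in [3, 4, 5, 14, 15] need further assumptions on $K$ and $\mu$, and rely on truncated exponentials, circulant matrices or needle polynomials.

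In the next section we replace Lasserre's theorem by a one-line estimate, inequality (6). The point is that there is no need to approximate a Dirac mass, or any function. It suffices to make one integral negative, and a power of an affine function of $f$ does so. The convergence rates quoted in [12] are then recovered as a supplement, so that no part of [12, Theorem 1] has to be assumed.

## 2 Optimization by a sign test

The following is Theorem 2 of [12], stated together with the limit $E_d\to0$ on which it depends.

**Theorem 1** *Let $K\subset\mathbb{R}^n$ be compact with nonempty interior, $\mu$ a finite Borel measure with support $K$, and $f$ a polynomial of degree $d_0$. For each $d\ge0$, let nodes $x_i\in K$ and weights $w_i>0$, $1\le i\le M$, all depending on $d$, satisfy*

$$\sum_{i=1}^M w_i\,p(x_i)=\int_K p\,d\mu\,,\qquad \forall p\in\mathbb{P}^n_{2d+d_0}\,, \tag{2}$$

*and set $f_d^{quadr}=\min_i f(x_i)$. Then*

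$$f_{min}\le f_d^{quadr}\le f_d^{sos}\qquad\text{and}\qquad \lim_{d\to\infty}E_d=0\,. \tag{3}$$

*In particular, $f_d^{quadr}$ converges to $f_{min}$ with error at most $E_d$.*

**Remark 1** As in [9], the support of $\mu$ is exactly $K$, that is, every nonempty relatively open subset of $K$ has positive measure. This is how "supported by $K$" must be read in [12]. Otherwise convergence fails, for example for $f(x)=x$ on $K=[0,2]$ with the Gauss–Legendre formulas of $[1,2]$.

**Proof of Theorem 1.** For $c\in\mathbb{R}$ and $q=\sum_j v_jp_j$ we have $v^t(A_f-cI)v=\int_K(f-c)\,q^2\,d\mu$. Definition (1) is therefore the *sign test*

$$c\le f_d^{sos}\quad\Longleftrightarrow\quad\int_K(f-c)\,q^2\,d\mu\ge0\quad\forall q\in\mathbb{P}_d^n\,. \tag{4}$$

The value $c=f_d^{quadr}$ is at least $f_{min}$, since the nodes lie in $K$. It passes the test, because by (2)

$$\int_K(f-c)\,q^2\,d\mu=\sum_{i=1}^M w_i\,(f(x_i)-c)\,q(x_i)^2\ge0\,. \tag{5}$$

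It remains to show that every $c>f_{min}$ fails the test for large $d$. Choose $L>0$ such that $u=(f-c)/L\le1$ on $K$, and $\varepsilon>0$ such that $S=\{x\in K: u(x)<-\varepsilon\}$ is nonempty. Then $\mu(S)>0$, as $S$ is relatively open. Since $t(1-t)^{2k}\le1$ for all $t\le1$,

$$\int_K u\,(1-u)^{2k}\,d\mu\ \le\ \mu(K)-\varepsilon\,(1+\varepsilon)^{2k}\,\mu(S)\,. \tag{6}$$

Fix $k$ so large that the right-hand side is negative. Then (4) with $q=(1-u)^k$ gives $f_d^{sos}<c$ for all $d\ge kd_0$. $\square$

**Remark 2** Line (5) is the referee's argument in [12, Remark 2], applied to an arbitrary square instead of an optimal density, and we claim no novelty for it. The simplification is that (6) replaces the whole convergence theory.

The ideas behind (6) are classical. The polynomials $(1-u)^k$ are the iterates of the shifted *power method* for multiplication by $f$; cf. [13], and [1] for high powers of the objective in optimization. Densities that are polynomials in $f$ appear in [3, 10, 14]. Test polynomials of controlled sign are also a known device for locating quadrature nodes; cf., e.g., [8].

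The proof of Theorem 1 is now complete. In [12, Theorem 1], three rates for $E_d$ are also quoted:

- $\mathcal{O}(1/\sqrt d)$ for the Lebesgue measure under an interior cone condition [5];
- $\mathcal{O}(1/d)$ for the Lebesgue measure on a convex body [3];
- $\mathcal{O}(1/d^2)$ for the Chebyshev measure on the cube [4].

These follow from (4) by changing the test polynomial, the first two in the stronger form found by Slot and Laurent [14].

**Proposition 1** *Let $K$, $\mu$ and $f$ be as in Theorem 1.*

*(i) Suppose that for some global minimizer $x^*$ and some $\alpha,\gamma>0$, the open balls $B(x^*,t)$ satisfy $\mu(K\cap B(x^*,t))\ge\gamma t^\alpha$ for all small $t>0$. Then $E_d=\mathcal{O}(\log^2d/d^2)$. This applies to the Lebesgue measure when $K$ satisfies an interior cone condition or is a convex body.*

*(ii) If $K=[-1,1]^n$ and $d\mu=\prod_j(1-x_j^2)^{-1/2}dx_j$, then $E_d=\mathcal{O}(1/d^2)$.*

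**Proof.** (i) If $f$ is constant then $E_d=0$. Otherwise, shift and rescale $f$ so that $f_{min}=0$ and $f\le1$ on $K$. For large $d$ put

$$k=\lfloor d/d_0\rfloor\,,\qquad \sqrt\varepsilon=(\alpha+1)\,\frac{\log k}{k}\,,\qquad u=f-2\varepsilon\,.$$

Since $f$ is Lipschitz on $K$, the set $S=\{x\in K:u(x)<-\varepsilon\}=\{x\in K:f(x)<\varepsilon\}$ has measure at least $\gamma'\varepsilon^\alpha$, with $\gamma'>0$ independent of $d$.

We repeat (6) with the Chebyshev polynomial $q=T_k(1-u)\in\mathbb{P}_d^n$. Where $0\le u\le1$ we have $|q|\le1$, so $uq^2\le1$ on all of $K$. On $S$ we have $1-u\ge1+\varepsilon\ge\cosh\sqrt\varepsilon$, because $\varepsilon\le1$. The identity $T_k(\cosh s)=\cosh(ks)$ then gives $q\ge\frac12e^{k\sqrt\varepsilon}$ on $S$. Hence

$$\int_K u\,q^2\,d\mu\le\mu(K)-\frac{\gamma'}{4}\,\varepsilon^{\alpha+1}e^{2k\sqrt\varepsilon}=\mu(K)-\frac{\gamma'}{4}\,\big((\alpha+1)\log k\big)^{2\alpha+2}\,.$$

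This is negative for large $d$, and (4) gives $E_d<2\varepsilon=\mathcal{O}(\log^2d/d^2)$.

In the two special cases the hypothesis holds with $\alpha=n$. Indeed, for small $t$ the set $K\cap B(x^*,t)$ contains a copy of a fixed cone, or of $K$ itself, scaled by a factor proportional to $t$.

(ii) Write $x=\cos\theta$ componentwise. Up to a constant factor, integration against $\mu$ becomes the mean $\langle\cdot\rangle$ over a period in each variable. The function $G(\theta)=f(\cos\theta)-f_{min}$ is smooth and nonnegative, is even and $2\pi$-periodic in each variable, and vanishes at some point $a$. Thus $\nabla G(a)=0$, and Taylor's formula on $a+[-\pi,\pi]^n$, together with periodicity, gives a constant $C$ such that

$$G(\theta)\le C\sum_{j=1}^n\sin^2\frac{\theta_j-a_j}{2}\,,\qquad\theta\in\mathbb{R}^n\,. \tag{7}$$

Let $m=\lfloor d/n\rfloor+1$ and consider the unnormalized Fejér kernel

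$$F(t)=\frac{\sin^2(mt/2)}{\sin^2(t/2)}=\sum_{|l|<m}(m-|l|)\,e^{ilt}\,.$$

The first expression gives $\sin^2(t/2)\,F^2\le F$. The second gives $\langle F\rangle=m$ and $\langle F^2\rangle=(2m^3+m)/3$. By (7), the product $\Phi(\theta)=\prod_jF(\theta_j-a_j)$ therefore satisfies

$$\langle G\,\Phi^2\rangle\le\frac{3Cn}{2m^2}\,\langle\Phi^2\rangle\,.$$

For $s\in\{\pm1\}^n$ set $\Phi_s(\theta)=\Phi(s_1\theta_1,\dots,s_n\theta_n)$. The trigonometric polynomial $Q=\sum_s\Phi_s$ is even and of degree less than $m$ in each variable. So $Q(\theta)=q(\cos\theta)$ for a polynomial $q$ of degree at most $n(m-1)\le d$. Since $\Phi_s\ge0$, we have $\sum_s\Phi_s^2\le Q^2\le2^n\sum_s\Phi_s^2$. By (4) with $c=f_d^{sos}$, and the invariance of $G$ under sign changes,

$$E_d\le\frac{\langle G\,Q^2\rangle}{\langle Q^2\rangle}\le2^n\,\frac{\langle G\,\Phi^2\rangle}{\langle\Phi^2\rangle}\le2^n\,\frac{3Cn}{2m^2}=\mathcal{O}(1/d^2)\,.\qquad\square$$

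**Remark 3** The rate in (i) was obtained in [14], for the Lebesgue measure on connected sets with polynomial lower volume bounds, by composing needle polynomials with $f$. Our passage from $(1-u)^k$ to $T_k(1-u)$ is the Chebyshev acceleration behind the Kaniel–Paige estimates for the Lanczos method [7, 13].

In (ii), $F^2$ is the classical kernel of Jackson [6], and kernels of Jackson type were used for a related hierarchy in [2]. For the Lebesgue measure on convex bodies, the preprint [16, Theorem 18.6] gives the sharper rate $\mathcal{O}(1/d^2)$, which we neither use nor recover.

**Conclusions.** Both assertions of the theorem of [12] are instances of the sign test (4). The minimum at the nodes passes it by positivity of the weights, and every level above $f_{min}$ eventually fails it by geometric growth of $(1-u)^k$. The only tools needed are the variational characterization of the least eigenvalue and the monotonicity of the integral.
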